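# Effective Resistance Bounds Transport and Forces Localization for Real Banded Matrices with Diagonal Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric matrices with independent Gaussian elements. The diagonal elements have unit variance and arbitrary means. The off-diagonal elements are centred, and their variances $S_{xy}$ are arbitrary apart from a bound on the row sums. Reading the $S_{xy}$ as electrical conductances, we prove that the mean quantum conductance at absorption rate $\eta$ exceeds the Ohmic one by at most a factor $C\exp(C\sqrt{\log 1/\eta})$. Transport is therefore at most diffusive at all times, up to a subpolynomial factor and in any geometry. If coupled sites are at bounded effective resistance, the eigenvector correlations of an $N\times N$ matrix decay exponentially in the resistance on a scale $N^{o(1)}$. If moreover resistance balls of radius $N^\epsilon$ contain $o(N)$ sites, the levels are asymptotically Poisson. The results extend to some non-Gaussian laws and, with a larger subpolynomial factor, to the Gaussian Anderson model on graphs of bounded degree.

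---

A random banded matrix is specified by the variances of its elements, and different profiles model very different systems: thick wires, particles with long range hopping, or interacting particles written in a preferred basis. One would like to read from the profile alone whether the eigenvectors are extended, with Wigner-Dyson level statistics, or localized, with Poisson statistics. Shukla [1] asked for a method that does not have to be rebuilt for each profile. The proposal of [1] was to differentiate with respect to the distribution of the matrix elements and to describe the outcome by one parameter made from the variances.

The $\sigma$-model calculations [2] and Thouless' argument for wires [3] suggest that the relevant parameter is a resistance, with localization setting in when it exceeds one. Rigorous work has confirmed this for particular geometries. For one-dimensional bands of width $b$, delocalization holds for $N\le b^{2-\epsilon}$ [4], and localization on the scale $b^2$ holds for block tridiagonal models [5]. Poisson statistics and the critical window are treated in [6]. Lower bounds on the localization length are known for power-law [7] and two-dimensional [8] profiles. For the Anderson model on a strip of width $W$, Bourgain [9] bounded the localization length by $e^{CW\log W}$, while the expected order is $W$. On graphs with regular volume growth, localization is known at the spectral edge [10]. A recent preprint of OpenAI, which we know only through its description in [8], claims pure point spectrum for the Anderson model on $\mathbb Z^2$, without a quantitative bound on the localization length.

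The purpose of this paper is to prove the localization half of the resistance criterion without any assumption of dimension or lattice structure. The closest analogues we know are the Mermin-Wagner bounds for a simplified supersymmetric $\sigma$-model [11]. From [1] we keep the idea of deforming the distribution, but we do not use the closed eigenvalue equation proposed there. We differentiate a conductance instead. It is defined by attaching an absorbing probe to each site, as in the work of Büttiker and of D'Amato and Pastawski [12]. The deformation trades disorder for absorption. For the mean resolvent such an exchange is exact in Lloyd's model [13], and a related one underlies the method of characteristics [14].

The setting is the following. Let $X$ be a finite or countable set. Let $S_{xy}=S_{yx}\ge0$, with $S_{xx}=0$ and $\sum_yS_{xy}\le\kappa$, define a connected network on $X$. Its energy and effective resistance are

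$$\mathcal E(f)=\tfrac12\sum_{x,y}S_{xy}(f_x-f_y)^2,\qquad R(x,y)=\sup\{(f_x-f_y)^2:\ \mathcal E(f)\le1\}.$$

The resistance is a metric [15], and $B(x,r)$ denotes its closed balls. The matrix $H$ is real symmetric, with independent elements on and above the diagonal, subject to two conditions.

**(D)** $H_{xx}=\mu_x+V_x$, where the $\mu_x$ are arbitrary real numbers. The $V_x$ have a common density $\rho$, which is a positive even Schwartz function, strictly decreasing on $[0,\infty)$.

**(O)** For $x\neq y$ the law of $H_{xy}$ is symmetric and obeys the Poincaré inequality $\operatorname{Var}u(H_{xy})\le S_{xy}\,\mathbb E|u'(H_{xy})|^2$. In particular $\mathbb EH_{xy}^2\le S_{xy}$.

By the *Gaussian ensemble* we mean the case where $\rho$ is standard normal and $H_{xy}$ is centred normal with variance $S_{xy}$. For wide bands this is a banded matrix with preferential basis. Linearly increasing $\mu_x$ give matrices of Wigner's type. The constants $C,c,s_0$ depend only on $\kappa$ and $\rho$ unless stated otherwise.

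For finite $\Lambda\subset X$, a real energy $E$ and absorption rates $\gamma_x>0$, put

$$G=(H_\Lambda-E-i\gamma)^{-1},\qquad \mathcal D(f)=\tfrac12\sum_{x,y\in\Lambda}\gamma_x\gamma_y|G_{xy}|^2(f_x-f_y)^2. \tag{1}$$

Here $H_\Lambda$ is the restriction of $H$, and real functions on $\Lambda$ are identified with diagonal matrices. The transmission probability between the probes at $x\ne y$ is $4\gamma_x\gamma_y|G_{xy}|^2$. Thus $\mathcal D(f)$ is, up to units, the power dissipated when the probes are held at voltages $f$. We write $\mathcal E_\Lambda$ for the energy restricted to pairs in $\Lambda$. For small $s>0$ define $T(s)\ge1$ by $\rho(T(s))=\sqrt s$.

**Theorem 1.** *Assume (D) and (O). Let $0<\eta\le1$ and $\eta\le\gamma_x\le2$. For all $\Lambda$, $E$ and $f$,*

$$\mathbb E\,\mathcal D(f)\le K(\eta)\,\mathcal E_\Lambda(f),\qquad K(\eta)=C\exp\Big(C\int_{\min(\eta,s_0)}^{s_0}\frac{ds}{s\,T(s)}\Big). \tag{2}$$

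Since $T(s)\to\infty$ as $s\to0$, we always have $K(\eta)=\eta^{-o(1)}$. For the Gaussian ensemble $K(\eta)\le C\exp(C\sqrt{\log1/\eta})$. If $\rho(V)\ge c\,e^{-|V|^\alpha}$ with $\alpha<1$, then $K$ is bounded.

*Proof.* We first find how $\mathcal D$ depends on one site. The identity $G-G^*=2iG\gamma G^*$ shows that $1+2i\gamma^{1/2}G\gamma^{1/2}$ is unitary. It gives

$$\sum_y\gamma_y|G_{xy}|^2=\operatorname{Im}G_{xx},\qquad\|\gamma^{1/2}G\gamma^{1/2}\|\le1. \tag{3}$$

As $G$ is symmetric,

$$\mathcal D=\sum_x\gamma_xf_x^2\operatorname{Im}G_{xx}-\sum_{x,y}\gamma_xf_x\,\gamma_yf_y\,|G_{xy}|^2 .$$

Fix a site $a$, and subtract a constant from $f$ so that $f_a=0$. Let $G^{(a)}$ and $\mathcal D^{(a)}$ be the quantities (1) with $a$ removed. Put $h=(H_{ab})_{b\ne a}$ and $Y=G^{(a)}h$. For $x,y\ne a$ the Schur complement formula gives

$$G_{aa}=\frac1{V_a-\zeta},\qquad G_{ay}=-G_{aa}Y_y,\qquad G_{xy}=G^{(a)}_{xy}+G_{aa}Y_xY_y, \tag{4}$$

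where

$$\zeta=E-\mu_a+i\gamma_a+h\cdot G^{(a)}h,\qquad\operatorname{Im}\zeta=\gamma_a+\sum_{y\ne a}\gamma_y|Y_y|^2 .$$

Substitution yields

$$\mathcal D=\mathcal D^{(a)}+\operatorname{Re}(A\,G_{aa})-P^2|G_{aa}|^2,$$

with

$$A=-i\sum_{x\ne a}\gamma_xf_x^2Y_x^2-2\sum_{x,y\ne a}\gamma_xf_xY_x\,\overline{G^{(a)}_{xy}}\,\gamma_yf_yY_y,\qquad P=\sum_{y\ne a}\gamma_yf_y|Y_y|^2 .$$

Set $e_a=\sum_{y\ne a}\gamma_y(f_y-f_a)^2|Y_y|^2$. Then $|A|\le3e_a$ by (3), and $P^2\le e_a\operatorname{Im}\zeta$ by Cauchy-Schwarz. None of $A$, $P$, $e_a$ depends on $V_a$ or $\gamma_a$.

Write $\hat q(\zeta)=\int q(V)(V-\zeta)^{-1}dV$. Since $|G_{aa}|^2=\operatorname{Im}G_{aa}/\operatorname{Im}\zeta$, averaging $V_a$ against a probability density $q$ gives

$$\int\mathcal D\,q(V_a)\,dV_a=\mathcal D^{(a)}+\operatorname{Re}\big(\tilde A\,\hat q(\zeta)\big),\qquad\tilde A=A+\frac{iP^2}{\operatorname{Im}\zeta},\quad|\tilde A|\le4e_a .$$

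Now raise all the rates to $\gamma_x+s$, and at the same time change the diagonal density to some $\rho_s$ with $\rho_0=\rho$. For the rest of the proof $\gamma$ and $\mathbb E$ refer to this deformed ensemble. Let $F(s)=\mathbb E\mathcal D$. Differentiating one site at a time gives the evolution equation

$$\frac{dF}{ds}=\sum_a\mathbb E\Big[\frac{P^2\operatorname{Im}\hat\rho_s(\zeta)}{(\operatorname{Im}\zeta)^2}+\operatorname{Re}\big(\tilde A\,\Delta_s(\zeta)\big)\Big],\qquad\Delta_s=(\partial_s+i\partial_\zeta)\hat\rho_s . \tag{5}$$

The first term is nonnegative, so

$$F'(s)\ge-4\sum_a\mathbb E\big[e_a|\Delta_s(\zeta)|\big]. \tag{6}$$

For Cauchy densities of width $1-s$ one has $\Delta_s=0$, and $F$ increases. A rapidly decaying density has no Cauchy tail to give up, so we make the exchange only in the region $|V|\le T(s)$.

Let $p(V)=\pi^{-1}\,\mathrm{p.v.}\!\int\rho(v)(V-v)^{-1}dv$. This function is smooth and satisfies $\hat p=-i\hat\rho$. At infinity, the $j$-th derivative of $p(V)-1/(\pi V)$ is $O(|V|^{-3-j})$. Take a smooth $\chi$ equal to $1$ on $[-\frac12,\frac12]$ and vanishing outside $[-1,1]$. Put $\chi_T(V)=\chi(V/T)$ and

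$$\rho_s=\rho+\int_0^s(\chi_{T(u)}\,p)'\,du .$$

This function has integral one. The integrand is bounded, and vanishes at $V$ unless $u\le\rho(V)^2$. Hence $|\rho_s-\rho|\le C\min(s,\rho^2)\le C\sqrt s\,\rho$. We choose $s_0$ so that $\rho/2\le\rho_s\le2\rho$ for $s\le s_0$. Since $\mathcal D$ is bounded and smooth in the rates, $F$ is Lipschitz and (5) is justified.

We claim that, with $T=T(s)$,

$$|\Delta_s(\zeta)|\le\frac C{(T+|\zeta|)^2}+\frac{Cs}{(1+|\zeta|)^2}. \tag{7}$$

This rests on an elementary bound: if $|q^{(j)}(V)|\le T(T+|V|)^{-2-j}$ for $j=0,1,2$, then $|\widehat{q'}(\zeta)|\le C(T+|\zeta|)^{-2}$.

To see this, rescale to $T=1$. Let $u=(V+i)q'$, so that $\hat u=(\zeta+i)\widehat{q'}$, and let $d=1+|\zeta|$. The region $|V-\zeta|\ge d/2$ contributes at most $2\|u\|_1/d$ to $\hat u$. What remains is an interval centred at $\operatorname{Re}\zeta$, of length at most $d$, on which $|u|\le Cd^{-2}$ and $|u'|\le Cd^{-3}$. Subtracting $u(\operatorname{Re}\zeta)$ shows that it contributes $O(d^{-2})$. Thus $|\hat u|\le C/d$, as required.

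By construction $\Delta_s$ is the transform of

$$\big((\chi_T-1)p\big)'+i\int_0^s(\chi_{T(u)}p)''\,du .$$

The elementary bound, with $1$ in place of $T$, applies up to a constant to $q=(\chi_{T(u)}p)'$. This gives the second term of (7). The bound also applies to $q=(\chi_T-1)p+V/[\pi(V^2+T^2)]$, and the function added here has transform $i/(\zeta+iT)$. This gives the first term and proves (7).

Since $2T\rho(T)\le1$, we have $s\le1/T$, so (7) implies $|\Delta_s|\le C/(T|\zeta+i|)$. We must compare the resulting error in (6) with $F$ itself. For this we average over the row $h$.

The function $Y_y\,(\zeta+i)^{-1/2}$ is odd in $h$, so it has mean zero. Because $\partial\zeta/\partial h_b=2Y_b$, its derivative in $h_b$ is

$$(\zeta+i)^{-1/2}g_{by},\qquad g_{by}=G^{(a)}_{by}-\frac{Y_bY_y}{\zeta+i}.$$

By (4), $g$ is exactly the resolvent $G$ with $V_a$ replaced by $-i$. The Poincaré inequality tensorizes, and $|\zeta+i|\ge1$, so

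$$\mathbb E\frac{|Y_y|^2}{|\zeta+i|}\le\sum_bS_{ab}\,\mathbb E|g_{by}|^2 .$$

Every element of $G$ has the form $(c_1V_a+c_0)/(V_a-\zeta)$. For $|V_a|\le1$ we have $|V_a-\zeta|\le3|\zeta+i|$. Also $\int_{-1}^1|c_1V+c_0|^2dV\ge\frac13|c_0-ic_1|^2$. Consequently

$$|g_{by}|^2\le C\int|G_{by}|^2\rho_s(V_a)\,dV_a\qquad\text{for all }b,y, \tag{8}$$

and therefore, for $y\neq a$,

$$\mathbb E\big[|Y_y|^2|\Delta_s(\zeta)|\big]\le\frac CT\sum_b(S_{ab}+\delta_{ab})\,\mathbb E|G_{by}|^2 . \tag{9}$$

Multiply (9) by $\gamma_y(f_y-f_a)^2\le2\gamma_y(f_y-f_b)^2+2\gamma_y(f_b-f_a)^2$ and sum over $y$ and $a$. In the first part use $\gamma_b\ge\eta+s$. In the second use (3) and $\mathbb E\operatorname{Im}G_{bb}\le\pi\|\rho_s\|_\infty$. Then (6) becomes

$$F'(s)\ge-\frac C{T(s)}\Big(\frac{F(s)}{\eta+s}+\mathcal E_\Lambda(f)\Big).$$

At the end of the deformation all rates are at least $s_0$. The identity $\mathcal D=\frac12\|\gamma^{1/2}G[H_\Lambda,f]G\gamma^{1/2}\|_{\rm HS}^2$ and (3) then give $F(s_0)\le C\mathcal E_\Lambda(f)$. Gronwall's inequality proves (2). ∎

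From now on $G^\Lambda(z)=(H_\Lambda-z)^{-1}$, and $\lambda_k,\psi_k$ are the eigenvalues and normalized eigenvectors of $H_\Lambda$. We measure the overlap of the eigenvectors at two sites by

$$Q_I(x,y)=\mathbb E\sum_{\lambda_k\in I}|\psi_k(x)\psi_k(y)| ,$$

where $I$ is a bounded interval. Eigenvectors spread evenly over $\Lambda$ would give $Q_I$ of order $|I|$.

We shall use the a priori bound of Aizenman and Molchanov [16]. For $0<\theta<1$ and $\operatorname{Im}z\ge0$, the average of $|G^\Lambda_{xy}(z)|^\theta$ over $V_x,V_y$ alone is at most $C_\theta$. With the resolvent identity and Cauchy-Schwarz it gives, for $0\le\eta'\le\eta$,

$$\mathbb E|G^\Lambda_{xy}(E+i\eta')-G^\Lambda_{xy}(E+i\eta)|^{1/4}\le C|\Lambda|\,\eta^{1/4}. \tag{10}$$

We also need the standard estimate, for $x\ne y$,

$$Q_I(x,y)\le C\int_I\mathbb E|G^\Lambda_{xy}(E)|^{1/4}\,dE . \tag{11}$$

To recall its proof, use (4) with $a=x$ and $\gamma=0$. The eigenvalues seen at $x$ solve $\zeta(\lambda)=V_x$, with $\psi(x)^2=1/\zeta'(\lambda)$ and $|\psi(y)/\psi(x)|=|Y_y(\lambda)|$. The $V_x$-average of $\sum_{\lambda_k\in I}|\psi_k(x)|^{7/4}|\psi_k(y)|^{1/4}$ is therefore $\int_I\rho(\zeta)|Y_y|^{1/4}dE$. Moreover $\rho(\zeta)\le C\int\rho(V)|V-\zeta|^{-1/4}dV$. Exchanging $x$ and $y$ and applying Cauchy-Schwarz gives (11).

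For $N\ge2$ and a sufficiently large constant $C$, set

$$\ell_N=K(N^{-40})\,e^{C\sqrt{\log N}}=N^{o(1)} .$$

For the Gaussian ensemble $\log\ell_N=O(\sqrt{\log N})$. What Theorem 1 implies depends on the range of the couplings, and we distinguish three cases.

*Case I. When the variance profile is arbitrary.*

**Theorem 2.** *Assume (D) and (O), and let $|\Lambda|\le N$.*

*(a) For $t\ge1$ and $|I|\ge1$,*

$$\mathbb E\big\|(e^{itH_\Lambda}fe^{-itH_\Lambda}-f)\,1_I(H_\Lambda)\big\|_{\rm HS}^2\le C|I|\;t\,K(1/t)\,\mathcal E_\Lambda(f).$$

*(b) For distinct $x,y\in\Lambda$,*

$$Q_I(x,y)\le C|I|\Big[\big(\ell_N/R(x,y)\big)^{1/8}+N^{-9}\Big].$$

*Proof.* (a) Let $\eta=1/t$ and $\omega=\lambda_k-\lambda_l$. Then

$$|e^{it\omega}-1|^2\le\frac{5\omega^2}{\omega^2+\eta^2}\le15\eta\int_{|E-\lambda_k|\le\eta}\frac{\omega^2\,dE}{|\lambda_k-E-i\eta|^2\,|\lambda_l-E-i\eta|^2}.$$

Multiply by $\langle\psi_k,f\psi_l\rangle^2$ and sum over $\lambda_k\in I$ and all $l$. The result is at most $15\eta\int\|[G^\Lambda(E+i\eta),f]\|^2_{\rm HS}\,dE$, taken over $I+[-1,1]$. With $\gamma\equiv\eta$ the integrand is $2\mathcal D/\eta^2$, and Theorem 1 applies.

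(b) Let $\eta=N^{-40}$. Take $\gamma=1+\eta$ at $x$ and $y$, and $\gamma=\eta$ elsewhere. Optimizing (2) over $f$ gives $\mathbb E|G_{xy}|^2\le K(\eta)/R(x,y)$ for the resolvent in (1).

Let $M$ be the $2\times2$ block of $G^\Lambda(E+i\eta)$ on $\{x,y\}$. The corresponding block of $G$ is $(1-iM)^{-1}M$, so $M_{xy}=G_{xy}\det(1-iM)$. By Hölder's inequality,

$$\mathbb E|M_{xy}|^{1/4}\le\big(\mathbb E|G_{xy}|^2\big)^{1/8}\big(\mathbb E(1+\|M\|)^{4/7}\big)^{7/8}.$$

The last factor is bounded by the a priori estimate. Now use (10) and (11). ∎

For example, let $X=\mathbb Z^d$ with $\sum_yS_{xy}|x-y|^2\le D$, and let $f$ be a coordinate. Part (a) bounds the mean square displacement per site, in a fixed energy window, by $D\,t^{1+o(1)}$. This holds for all $t\ge1$, in every dimension and uniformly in the volume.

For the power-law profile $S_{xy}\asymp b^{-1}\min\{1,(b/|x-y|)^{2\sigma}\}$ with $1<\sigma<3/2$, a tent function gives $R(x,y)\ge c\,|x-y|^{2\sigma-2}/b^{2\sigma-1}$ for $|x-y|\ge b$. The transition parameter $N^{2-2\sigma}$ proposed in [1] thus reappears as a bound on the conductance of the sample.

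*Case II. When coupled sites are at bounded resistance.*

We now add the condition

**(F)** $R(a,b)\le r_0$ whenever $S_{ab}>0$.

It holds for a flat band, with $r_0$ independent of the width. It also holds whenever the nonzero $S_{ab}$ are bounded below. Constants, including the one in $\ell_N$, may now depend on $r_0$.

**Theorem 3.** *Assume (D), (O) and (F), and let $|\Lambda|\le N$. For distinct $x,y\in\Lambda$ and $0\le\operatorname{Im}z\le1$,*

$$\mathbb E|G^\Lambda_{xy}(z)|^{1/4}\le C\,e^{-R(x,y)/\ell_N},\qquad Q_I(x,y)\le C|I|\,e^{-R(x,y)/\ell_N}.$$

The usual finite-volume criteria [16] require a resolvent small enough to beat a power of the volume, which Theorem 1 does not provide. We bridge the gap with a deterministic lemma. It repeats the Combes-Thomas argument [17] once for each halving of $\eta$, and it contains no volume factor.

**Lemma.** *Let $H$ be a finite real symmetric matrix, $f$ a real function, $n\ge4$ an integer and $2^{-n}\le\eta\le1$. Write $G_u=(H-E-iu)^{-1}$. Suppose that $\|e^fHe^{-f}-H\|\le1/5$, and that $u\|[G_u,f]\|\le e^{-3\sqrt n}$ for every $u=2^j\eta<1$ with $j\ge0$. Then*

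$$|(G_\eta)_{xy}|\le2\eta^{-1}\exp\big(-e^{-2\sqrt n}|f_x-f_y|\big).$$

*Proof.* Put $B_u(w)=u\,(e^{wf}G_ue^{-wf}-G_u)$. For $u\ge1$ the resolvent identity gives $\|B_u(1)\|\le1/4$. We show that, for $0<\theta\le1$ and $u/2=2^j\eta<1$,

$$\|B_u(\theta)\|\le\tfrac14\quad\Longrightarrow\quad\|B_{u/2}\big((1-n^{-1/2})\theta\big)\|\le\tfrac14 .$$

Let $Z=uG_u$ and $Z'=e^{\theta f}Ze^{-\theta f}$, so that $\|Z\|\le1$ and $\|Z'\|\le5/4$. Since $\frac u2G_{u/2}=-i+i(1+iZ/2)^{-1}$,

$$\|B_{u/2}(\theta)\|\le\|(1+iZ'/2)^{-1}\|\cdot\tfrac12\|Z'-Z\|\cdot\|(1+iZ/2)^{-1}\|\le\tfrac23 .$$

For real $v$, conjugation by $e^{ivf}$ is unitary. Hence $\|B_{u/2}(iv)\|\le e^{-3\sqrt n}|v|$ and $\|B_{u/2}(\theta+iv)\|\le1+|v|$.

The function $B_{u/2}(w)/(1+w)$ is bounded and analytic on the strip $0\le\operatorname{Re}w\le\theta$. Its norm is at most $e^{-3\sqrt n}$ on the left edge and $\sqrt2$ on the right edge. The three lines theorem gives $\|B_{u/2}((1-n^{-1/2})\theta)\|\le2\sqrt2\,e^{-3}<1/4$, which is the implication.

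After at most $n$ steps we have $\|B_\eta(\theta)\|\le1/4$ with $\theta\ge(1-n^{-1/2})^n\ge e^{-2\sqrt n}$. The symmetry of $G_\eta$ completes the proof. ∎

*Proof of Theorem 3.* We may assume that $N$ is large. Let $R=R(x,y)$, and let $\varphi$ be the unit current potential. It is defined by $\varphi_x=0$ and $\mathcal E(\varphi,f)=f_y-f_x$ for all $f$ of finite energy.

The maximum principle gives $0\le\varphi\le\varphi_y=R$. Reciprocity gives $|\varphi_a-\varphi_b|\le R(a,b)\le r_0$ on coupled pairs. If $\varphi_J$ is $\varphi$ truncated to an interval $J\subset[0,R]$, then

$$\mathcal E(\varphi_J)\le\mathcal E(\varphi,\varphi_J)=|J| . \tag{12}$$

Let $\Lambda_J=\{a\in\Lambda:\varphi_a\in J\}$, and let $G^J$ be the resolvent of $H_{\Lambda_J}$.

We start with one slab. Put $n=\lceil40\log_2N\rceil$, $K=K(N^{-40})$ and $r=C_1n^3Ke^{10\sqrt n}$. Suppose for now that $\eta=\operatorname{Im}z\ge N^{-40}$. On a slab $\Lambda_J$ with $|J|=r$ take

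$$f=\Big(\frac{c_1e^{-6\sqrt n}}{nKr}\Big)^{1/2}\varphi .$$

Its increments on coupled pairs are at most $1$, and by (12) its energy on the slab is at most $c_1e^{-6\sqrt n}/(nK)$. For the matrix restricted to the slab,

$$\mathbb E\|e^fHe^{-f}-H\|_{\rm HS}^2\le C\mathcal E_{\Lambda_J}(f),\qquad u^2\,\mathbb E\|[G_u,f]\|_{\rm HS}^2\le2K\mathcal E_{\Lambda_J}(f),$$

where the second bound is Theorem 1 for $\eta\le u\le1$. If $c_1$ is small, Markov's inequality shows that the hypotheses of the Lemma hold with probability at least $1/2$.

In that event, let $a$ and $b$ have potentials within $r_0$ of opposite ends of $J$. The exponent in the Lemma is then at least $\frac12(c_1C_1)^{1/2}n$. For large $C_1$ this gives $|G^J_{ab}|\le N^{-120}$ for all such $a,b$. We call a slab with this property opaque.

Next take an interval $J^*\subset[0,R]$ of length $L=(n+2)r$ and divide it into $n+2$ slabs. The $n$ inner slabs are independent, so one of them, $J$, is opaque with probability at least $1-N^{-40}$. Let $J'$ be the union of $J$ and the part of $J^*$ to its right. If $u$ and $v$ have potentials within $r_0$ of the left and right ends of $J^*$, two resolvent identities give

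$$G^{J^*}_{uv}=\sum G^{J^*}_{ua'}\,H_{a'a}\,G^J_{ab}\,H_{bb'}\,G^{J'}_{b'v} .$$

Here $a'a$ and $bb'$ run over the coupled pairs that cross the two ends of $J$. The sum is at most $\eta^{-2}N^{-119}\sum_{a\ne b}H_{ab}^2$ in modulus, and $\mathbb E\sum_{a\ne b}H_{ab}^2\le CN$.

When no slab is opaque we use Cauchy-Schwarz and the a priori bound. When $\eta<N^{-40}$ we use (10). In all cases

$$\mathbb E|G^{J^*}_{uv}(z)|^{1/4}\le CN^{-9}. \tag{13}$$

It remains to iterate. For $t\le R$, let $m(t)$ be the maximum of $\mathbb E|G^{[t,R]}_{uy}|^{1/4}$ over $u\in\Lambda$ with $t\le\varphi_u\le t+r_0$, and let $m(t)=0$ if there is no such $u$. Suppose that $t'=t+L+r_0\le R$. Then

$$G^{[t,R]}_{uy}=\sum G^{[t,t+L)}_{uv}\,H_{vv'}\,G^{[t,R]}_{v'w'}\,H_{w'w}\,G^{[t',R]}_{wy},$$

where $v'$ and $w'$ belong to $\Lambda_{[t+L,t')}$. Take the power $1/4$ term by term and average first over $V_{v'},V_{w'}$. This removes the middle factor, and the remaining factors are independent. By (13),

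$$m(t)\le CN^4N^{-9}\,m(t')\le m(t')/e .$$

Since $m\le C$ and $L+r_0\le\ell_N$, we obtain the first bound of the theorem. The second follows from (11). ∎

We turn to the eigenvalue correlations.

**Theorem 4.** *Consider networks with $|X|=N\to\infty$ that satisfy (D), (O) and (F) with fixed $\kappa,\rho,r_0$. Suppose that $\max_x|B(x,N^\epsilon)|=o(N)$ for some $\epsilon>0$. For any $E$, let $\xi_N=\sum_k\delta_{N(\lambda_k-E)}$. Then, for every continuous $u\ge0$ of compact support,*

$$\mathbb E\,e^{-\xi_N(u)}-\exp\big(-\mathbb E\,\xi_N(1-e^{-u})\big)\longrightarrow0 .$$

*Thus $\xi_N$ is asymptotically a Poisson process whose intensity is its own mean measure.*

*Proof.* We decompose the network by growing balls, as in [18], and then follow Minami [19].

Let $t=N^{\epsilon/2}$. Pick a site $x$, and count only sites not yet removed. Take the least $k\ge0$ for which $|B(x,3(k+1)t)|\le(1+1/\log N)\,|B(x,3kt)|$. Necessarily $k\le C\log^2N$. Call the remaining part of the smaller ball a core, remove the larger ball, and repeat.

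The cores cover all but $o(N)$ sites and are more than $3t$ apart. Their $t$-neighbourhoods $\Lambda_j$ are therefore disjoint. Each lies in a ball of radius $N^\epsilon$, so $\max_j|\Lambda_j|=o(N)$. Let $\xi^j$ be the eigenvalue process of $H_{\Lambda_j}$, rescaled in the same way as $\xi_N$. These processes are independent.

Fix $w$ with $\operatorname{Im}w>0$, and let $z=E+w/N$. For $x$ in the $j$-th core, the resolvent identity, Theorem 3 and $\|G\|\le N/\operatorname{Im}w$ give

$$\mathbb E|G^X_{xx}(z)-G^{\Lambda_j}_{xx}(z)|\le C_wN^4e^{-t/\ell_N}\to0 .$$

At each of the other $o(N)$ sites, $\mathbb E\operatorname{Im}G_{xx}\le\pi\|\rho\|_\infty$. Hence $\mathbb E|\xi_N(u)-\sum_j\xi^j(u)|\to0$ when $u$ is a Poisson kernel. The mean densities of $\xi_N$ and $\sum_j\xi^j$ are at most $\|\rho\|_\infty$, so the convergence extends to all $u\in L^1$.

Minami's estimate holds for arbitrary fixed off-diagonal elements and means [19]. It states that $\mathbb E[\xi^j(I)(\xi^j(I)-1)]\le C(|I||\Lambda_j|/N)^2$. It follows that

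$$\mathbb Ee^{-\xi^j(u)}=1-\mathbb E\xi^j(1-e^{-u})+O(|\Lambda_j|^2/N^2).$$

Multiplying over $j$ proves the theorem. ∎

*Case III. When the network is infinite.*

Recall that a network is recurrent if, for a site $x$, there are finitely supported $f$ with $0\le f\le1$, $f_x=1$ and arbitrarily small energy [15].

**Theorem 5.** *Assume (D) and (O). In each of the following cases $H$ is almost surely essentially self-adjoint on finitely supported vectors.*

*(a) If (F) holds and $|B(x,r)|$ grows at most polynomially in $r$, then $H$ almost surely has pure point spectrum.*

*(b) If the network is recurrent and $\rho(V)\ge ce^{-|V|^\alpha}$ for some $\alpha<1$, then $H$ almost surely has no absolutely continuous spectrum.*

*Proof.* (a) Let $\Lambda=B(x,r/2)$, so that $\ell_{|\Lambda|}=r^{o(1)}$. A solution $\psi\in\ell^2$ of $H\psi=i\psi$ satisfies

$$\psi_x=-\sum_{u\in\Lambda,\,v\notin\Lambda}G^\Lambda_{xu}(i)H_{uv}\psi_v .$$

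By Theorem 3, the sum of the absolute values of the coefficients tends to zero in probability as $r\to\infty$. Thus $\psi=0$, which proves essential self-adjointness.

Apply the same expansion to the infinite-volume resolvent $G_{xy}(z)$ with $r=R(x,y)$, and average first over $V_v,V_y$. This gives $\mathbb E|G_{xy}(z)|^{1/4}\le C_xe^{-\sqrt r}$, uniformly for $0<\operatorname{Im}z\le1$. The bound is summable in $y$. By monotone convergence, $\lim_{\eta\downarrow0}\sum_y|G_{xy}(E+i\eta)|^2$ is almost surely finite for almost every $E$. By the Simon-Wolff theorem [20], this implies that the spectral measure at $x$ is almost surely pure point.

(b) A solution $\psi\in\ell^2$ of $H\psi=i\psi$ obeys $\sum_yf_y|\psi_y|^2\le\|[H,f]\|_{\rm HS}\|\psi\|^2$ for finitely supported $f\ge0$. Since $\mathbb E\|[H,f]\|_{\rm HS}^2\le C\mathcal E(f)$, recurrence forces $\psi=0$ almost surely. Theorem 1, whose $K$ is now bounded, passes to infinite volume by strong resolvent convergence and Fatou's lemma.

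Apply it with $\gamma_x=1+\eta$, with $\gamma=\eta$ elsewhere, and with $f$ as in the definition of recurrence. Denote the resolvent with these rates by $G^\gamma$, and let $\Sigma=-1/G_{xx}(E+i\eta)$. Then

$$\eta\sum_{y\notin\operatorname{supp}f}\mathbb E|G^\gamma_{xy}|^2\le C\mathcal E(f),\qquad\eta\sum_y|G^\gamma_{xy}|^2=\frac{\operatorname{Im}\Sigma}{|\Sigma+i|^2},$$

the identity being (3). Also $|G^\gamma_{xy}|\le|G_{xy}(E+i\eta)|$, and the latter has a finite limit for almost every $E$. So the finitely many terms with $y\in\operatorname{supp}f$ vanish as $\eta\to0$.

By Fatou's lemma, the boundary value of $\operatorname{Im}\Sigma/|\Sigma+i|^2$ has mean at most $C\mathcal E(f)$, which is arbitrarily small. Hence $\operatorname{Im}G_{xx}(E+i0)=0$ for almost every $E$, almost surely. ∎

Part (a) covers the Gaussian ensemble with equal variances on the edges of any bounded-degree graph of polynomial growth whose resistance is at least a positive power of the distance. Trees of polynomial growth and the Sierpinski gasket graph are examples. There is no restriction on the energy, and the diagonal disorder may be weaker than the hopping by any fixed factor.

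Our last extension is to off-diagonal elements that do not fluctuate. Replace (O) by

**(O′)** $S$ is the adjacency matrix of a connected graph of degree at most $\kappa$. The off-diagonal elements are deterministic, with $|H_{xy}|\le\kappa S_{xy}$, and $|\mu_x|\le\kappa$.

This is the Anderson model, and (F) holds with $r_0=1$.

**Theorem 6.** *Under (D) and (O′), Theorems 1–5 remain valid with three changes:*

- *Energies are restricted to a fixed bounded interval, on which the constants depend.*
- *In (2), $T(s)$ is replaced by $T(s)^{2/9}$.*
- *In Theorem 5(b), one needs $\alpha<2/9$.*

*For a Gaussian potential, $K(\eta)\le C\exp\big(C(\log1/\eta)^{8/9}\big)$.*

*Proof.* Apart from independence and $\mathbb EH_{xy}^2\le CS_{xy}$, condition (O) was used only to obtain (9). So it suffices to prove (9) with $T^{2/9}$ in place of $T$.

Keep the matrix $g$ of (8), for which $|g_{aa}|=1/|\zeta+i|$ and $|g_{ay}|=|Y_y|/|\zeta+i|$. Let $\varepsilon=T^{-8/9}$, which is small if $s_0$ is small. By (7),

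$$|Y_y|^2|\Delta_s|\le C|g_{ay}|^2\big(T^{-2/9}+1\{|g_{aa}|\le\varepsilon\}\big).$$

If $|g_{aa}|\le\varepsilon$, the equation $(\mu_a-E-i-i\gamma_a)g_{aa}+\sum_{b\ne a}H_{ab}g_{ba}=1$ shows that $|g_{ab}|\ge c$ for some neighbour $b$.

Fix $b$ and all variables except $v=V_b$. Let $\Omega$ be the compact set of $v$ for which $|g_{aa}|\le\varepsilon$ and $|g_{ab}|\ge c$. In view of (8), of $\rho_s\asymp\rho$ and of $\varepsilon^{1/4}=T^{-2/9}$, it remains to show

$$\int_\Omega|g_{ay}|^2\rho\,dv\le C\varepsilon^{1/4}\int\big(|g_{ay}|^2+|g_{by}|^2\big)\rho\,dv . \tag{14}$$

The Schur formula at $b$ gives

$$g_{ab}=\frac k{v-\zeta_b},\qquad g_{aa}=A_0+k\,g_{ab},\qquad g_{ay}=A_1+k\,g_{by},$$

with $k,\zeta_b,A_0,A_1$ independent of $v$.

If $|k|\le\varepsilon^{1/4}$, then $|\Omega|\le C\varepsilon^{1/4}$. In this case (14) follows from $|g_{ay}|^2\le2|A_1|^2+2\varepsilon^{1/2}|g_{by}|^2$ and $|A_1|^2\le2|g_{ay}|^2+2|g_{by}|^2$.

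If $|k|>\varepsilon^{1/4}$, let $v_0$ be a point of $\Omega$ nearest to $0$, and let $d=\frac12\min(1,|v_0-\zeta_b|)$. For $v\in\Omega$,

$$|v-v_0|\,|g_{ab}(v)\,g_{ab}(v_0)|=|g_{aa}(v)-g_{aa}(v_0)|\le2\varepsilon .$$

Since $|g_{ab}(v_0)|\ge\max(c,\varepsilon^{1/4}/|v_0-\zeta_b|)$, this gives $|v-v_0|\le C\varepsilon^{3/4}d$.

On $[v_0-d,v_0+d]$ the function $g_{ay}$ is an affine function divided by $v-\zeta_b$, and $|v-\zeta_b|$ varies by a factor of at most $3$. So the maximum of $|g_{ay}|^2$ on this interval is at most $C$ times its mean over either half. On the half directed towards the origin, $\rho\ge c\rho(v_0)=c\max_\Omega\rho$. This proves (14), even with $\varepsilon^{3/4}$. ∎

The strip $\{0,\dots,L\}\times\{1,\dots,W\}$ deserves a comment. The proof of Theorem 3 uses $\varphi$ only through its range, its increments and the bound $\mathcal E(\varphi_J)\le|J|$. It uses $N$ only to bound the number of sites with potential in an interval of length $2\ell_N$. For large $W$ we may therefore take $\varphi_a=a_1/W$ and $N=W^3$, whatever the value of $L$. For the Gaussian Anderson model at fixed disorder and bounded energy, and for sites $x,y$ at opposite ends of the strip, we obtain

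$$\mathbb E|G_{xy}(E)|^{1/4}\le C\exp\big(-L/W^{1+o(1)}\big).$$

This is the exponent of $W$ that Thouless' argument predicts.

To summarize, for real matrices with diagonal disorder the variance profile controls transport from above through a classical electrical network. The resistance of that network gives a sufficient condition for localization and Poisson statistics that is the same in every geometry satisfying (F). The threshold is $N^{o(1)}$, which agrees with the predicted threshold $R\sim1$ on the scale of powers of $N$.

Several questions remain open here. We have not proved the converse, that small resistance gives Wigner-Dyson statistics. The sign in (5) comes from the symmetry of $G$. For complex Hermitian matrices $P^2$ becomes a product of two different currents, and the argument fails. Our constants depend on $\kappa$, so bands with equal diagonal and off-diagonal variances are covered at each fixed width but not uniformly in the width. Finally, the factor $\ell_N$ is too large for logarithmically growing resistances, as on $\mathbb Z^2$ or at $\sigma=1$. There we obtain only the transport bounds and, for slowly decaying $\rho$, Theorem 5(b).
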